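# The √2 threshold for step-size enlargement in modified and hybrid gradient methods on quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a strictly convex quadratic, the gradient methods SM, MSM, HSM and HMSM multiply the Barzilai–Borwein step by a number in $(0,\theta]$. Here $\theta=1$ for the first two methods, and $\theta=1+\alpha$ for their Picard–Mann hybrids. We study the largest factor $G_\theta(\kappa)$ by which such an iteration can amplify the error in the energy norm at condition number $\kappa$. The worst case is taken over all dimensions, starting points and multipliers, with a first step at most $\theta/\lambda_{\min}$ and no descent test imposed. For $1\le\theta\le\sqrt2$ we prove $\theta\kappa-1\le G_\theta(\kappa)\le\theta\kappa$, so an entire run is hardly worse than one step. The threshold is exact: for every $\theta>\sqrt2$, an example with a constant multiplier amplifies the error by a higher power of $\kappa$. We also prove $G_2(\kappa)=\kappa^2$. For $\theta<2$ and step sizes bounded away from zero, these results give linear convergence with explicit dimension-free constants. They also remove the restriction $\kappa<2$ from the convergence theorem for MSM on quadratics.

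**KEYWORDS** Unconstrained optimization; gradient-descent methods; Barzilai–Borwein step; transient growth; lower bounds

**MATHEMATICS SUBJECT CLASSIFICATIONS** 65K05; 90C20; 90C30

## 1. Introduction and overview of related results

We consider the problem

$$\min f(x)=\tfrac12x^TAx-b^Tx,\qquad x\in\mathbb R^n, \tag{1}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. The minimizer is $x^*$, and $g_k=\nabla f(x_k)$. The methods under study have the form

$$x_{k+1}=x_k-h_kg_k,\qquad h_k=\theta_k\gamma_k^{-1}, \tag{2}$$

where $\gamma_k$ is a scalar approximation of the Hessian and $\theta_k>0$ is a multiplier.

The SM method of Stanimirović and Miladinović [13] takes $\theta_k=t_k$, where $t_k\in(0,1]$ comes from backtracking. The hybrid method HSM [10] takes $\theta_k=(1+\alpha)t_k$ with $\alpha\in(0,1)$. Ivanov, Stanimirović, Milovanović, Djordjević and Brajević [6] replaced $t_k$ by $t_k+t_k^2-t_k^3$ in both, obtaining MSM and HMSM. All four methods use

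$$\gamma_{k+1}=2\,\frac{f(x_{k+1})-f(x_k)+h_k\|g_k\|^2}{h_k^2\|g_k\|^2}. \tag{3}$$

Theorem 4.5 of [6] gives convergence of MSM on (1) when $\lambda_n<2\lambda_1$, by showing that every step contracts every component of the gradient. Without that restriction, a step may amplify some components. Any extension of the theorem must therefore say how far these amplifications can accumulate, and how the answer depends on the enlargement of the step.

For $\theta_k\equiv1$, the iteration on (1) is the Barzilai–Borwein (BB) method [2], whose nonmonotone behaviour is discussed in [5]. Raydan [11] proved its convergence and Dai and Liao [3] proved R-linear convergence. Li and Sun [8] obtained the factor $1-1/\kappa$. These proofs pass from one eigenvalue to the next, and the constants are compounded along the way. Azmi and Kunisch [1] extended R-linear convergence to Hilbert spaces.

More recently, Yang and Yuan determined the sharp worst-case asymptotic rate of BB, including in Hilbert spaces [14]. They also studied its R-linear convergence through Lyapunov functions [15] and through compactness [16]. Li, Jiang and Hong [7] ruled out superlinear convergence on an open set of problems in each dimension $n\ge4$. Relaxation by a factor in $(0,2)$ was considered by Raydan and Svaiter [12]; for the undelayed Cauchy step it never increases $f$. To our knowledge, the dimension-free order of the transient growth has not been determined before, even for BB itself.

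The contributions of this paper are the following. All concern problem (1), with a first step at most $\theta/\lambda_1$ and multipliers at most $\theta$.

1. For $1\le\theta\le\sqrt2$, the energy-norm error never exceeds $\theta\kappa$ times its initial value. The factor $\theta\kappa-1$ is attained.
2. For each $\theta>\sqrt2$, a run with constant multiplier $\theta$ amplifies the error by a higher power of $\kappa$. The critical hybridization parameter is therefore $\alpha=\sqrt2-1$.
3. At $\theta=2$, the worst amplification is exactly $\kappa^2$.
4. For $\theta<2$, the gradient obeys an explicit dimension-free decay estimate for every $\kappa$.

Our upper bounds add multiples of the step-size constraint to a candidate inequality, as in performance estimation [4]. Energies that involve the current step size were used for a different adaptive method by Malitsky and Mishchenko [9].

Section 2 defines the class of iterations and states the main theorem. Section 3 contains the upper bounds, Section 4 the examples, and Section 5 the conclusions.

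## 2. Modified and hybrid methods on quadratic functions

On (1), formula (3) reduces to the Rayleigh quotient

$$\gamma_{k+1}=\rho_k:=\frac{g_k^TAg_k}{g_k^Tg_k}.$$

For $\theta\ge1$, call a run of (2) *$\theta$-admissible* if its steps are positive and

$$h_0\le\theta/\lambda_1,\qquad h_{k+1}\le\theta/\rho_k\quad(k\ge0). \tag{4}$$

A run stops if its gradient vanishes.

We have $1-(t+t^2-t^3)=(1-t)^2(1+t)\ge0$. Hence SM and MSM satisfy the second condition in (4) with $\theta=1$, and HSM and HMSM satisfy it with $\theta=1+\alpha$. This holds whatever values $t_k\in(0,1]$ the line search returns. Both BB step sizes satisfy it with $\theta=1$. If the first condition fails, the run is admissible from $x_1$ onwards.

Put

$$E_k=\|x_k-x^*\|_A^2=2\bigl(f(x_k)-f(x^*)\bigr),\qquad G_\theta(\kappa)=\sup\sqrt{E_k/E_0}.$$

The supremum is over all $n$, all problems (1) with $\lambda_n/\lambda_1\le\kappa$, all $\theta$-admissible runs and all $k$.

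**Theorem 2.1:** *Let $\kappa\ge1$.*

*(a) If $1\le\theta\le\sqrt2$, then $\theta\kappa-1\le G_\theta(\kappa)\le\theta\kappa$.*

*(b) If $\sqrt2<\theta\le2$, there are $C,\delta>0$, depending only on $\theta$, such that $G_\theta(\kappa)\ge C\kappa^{1+\delta}$. This is achieved with $\theta_k\equiv\theta$ in dimension $O(1+\log\kappa)$.*

*(c) $G_2(\kappa)=\kappa^2$. Moreover, for all $a<2$ and $\varepsilon>0$ there is $\theta<2$ such that $G_\theta(\kappa)\ge(1-\varepsilon)\kappa^a$ for every $\kappa\ge1$.*

*(d) If $\theta>2$, then $G_\theta(\kappa)=\infty$.*

**Remark 2.1:** The upper bounds hold with any line search. The lower bounds concern the class (4), which imposes no descent test. The example for (b) is an exact run of HSM and HMSM when backtracking is performed along $-g_k$. If it is performed along $-\gamma_k^{-1}g_k$, the long steps of that example are rejected, and we claim no lower bound for that variant.

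Let $p_i^k$ be the square of the $i$th coordinate of $g_k$ in an orthonormal eigenbasis of $A$. For a function $\phi$ of $\lambda$, write

$$\langle\phi\rangle_k=\sum_i\phi(\lambda_i)\lambda_i^{-3}p_i^k .$$

Then $E_k=\langle\lambda^2\rangle_k$ and $\|x_k-x^*\|^2=\langle\lambda\rangle_k$.

**Lemma 2.1:** *Every $\theta$-admissible run satisfies*

$$\langle\phi\rangle_{k+1}=\langle(1-h_k\lambda)^2\phi\rangle_k,\qquad \langle\lambda^3(h_{k+1}\lambda-\theta)\rangle_k\le0,\qquad \langle\lambda^2\rangle_k\le\rho_k\langle\lambda\rangle_k. \tag{5}$$

**Proof:** The first relation follows from $g_{k+1}=(I-h_kA)g_k$, and the second restates (4). By the Cauchy–Schwarz inequality, $\langle\lambda^{l+1}\rangle_k/\langle\lambda^l\rangle_k$ is nondecreasing in $l$. It equals $\rho_k$ at $l=3$, which gives the third. ■

## 3. Convergence analysis

### 3.1. Methods without enlargement

For $\theta=1$, which covers BB, SM and MSM, there is a simple energy. We give it first because it shows where the weight $\lambda^{-3}$ comes from.

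**Proposition 3.1:** *For a $1$-admissible run, the quantity*

$$W_k=\|x_k-x^*\|_{A^{-1}}^2+\|x_{k+1}-x^*\|_{A^{-1}}^2+\|x_{k+1}-x_k\|_{A^{-1}}^2$$

*satisfies $W_{k+1}\le W_k-h_k\|x_k-x^*\|^2$.*

**Proof:** Put $y=h_k\lambda$ and $u=h_{k+1}\lambda$. Then $W_k=2\langle1-y+y^2\rangle_k$, and

$$(1-u+u^2)(1-y)^2-(1-y+y^2)=u(u-1)+y^2u(u-1)-y(2u^2-2u+1).$$

By (5), the first two terms on the right have nonpositive brackets. The last term is at most $-y/2$. ■

### 3.2. Enlargement up to √2

To reach the exact threshold we propagate three inequalities together. Set

$$c=\frac1{\sqrt2},\qquad r_0=c-\frac12,\qquad \chi(u)=u(2-u)_+,\qquad \varphi(u)=u^2w(u)^2,$$

where $w(u)=(u-c)/(u-r_0)$ for $u\ge c$, and $w(u)=0$ for $u<c$. Note that $r_0^2+r_0=1/4$ and $0.207<r_0<0.208$.

**Lemma 3.1:** *For $u,q\ge0$,*

$$\varphi(u)=u(u-1)+r_0^2\,\frac{u(u+1)}{(u-r_0)^2}\quad(u\ge c),\qquad\text{hence}\quad \varphi(u)\ge u(u-1)_+, \tag{6}$$

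$$u-\sqrt{\varphi(u)}\le c,\qquad 2qu^3(1-qu)\le\varphi(u)+qu. \tag{7}$$

**Proof:** Identity (6) follows from $u(u-c)^2-(u-1)(u-r_0)^2=r_0^2(u+1)$.

Both parts of (7) are clear for $u\le c$, so let $u>c$. Then $u-\sqrt{\varphi(u)}=u/(2(u-r_0))\le c$. Maximizing over $q$ gives

$$qu(2u^2-1)-2q^2u^4\le\frac{(u-c)^2(u+c)^2}{2u^2}.$$

This is at most $\varphi(u)$, because $\sqrt2u^2-(u+c)(u-r_0)=2r_0(u-c)(u-\frac12)\ge0$. ■

For a $\sqrt2$-admissible run, consider the statements

$$\begin{aligned}
(\mathrm I_k)\quad&\langle\chi(s\lambda)\rangle_k\le1\quad\text{for all }s>0,\\
(\mathrm{II}_k)\quad&\langle\varphi(h_k\lambda)\rangle_k\le1,\\
(\mathrm{III}_k)\quad&\langle(h_k\lambda)^2\rangle_k\le2.
\end{aligned}$$

Statement $(\mathrm I_k)$ gives $2s\langle\lambda\rangle_k-s^2E_k\le1$ for all $s>0$, so $\langle\lambda\rangle_k^2\le E_k$. Together with the third relation in (5), this yields

$$E_k\le\rho_k^2,\qquad\text{and therefore}\qquad\langle(h_{k+1}\lambda)^2\rangle_k\le2. \tag{8}$$

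In the next three lemmas we assume $(\mathrm I_k)$, $(\mathrm{II}_k)$ and $(\mathrm{III}_k)$. We write $y=h_k\lambda$ and drop the subscript $k$ from the brackets.

**Lemma 3.2:** *Statement $(\mathrm I_{k+1})$ holds.*

**Proof:** We must bound $\langle\chi(\sigma y)(1-y)^2\rangle$ for $\sigma>0$. If $\sigma\ge1$, then $(1-y)^2\le1$ wherever $\chi(\sigma y)\ne0$, and $(\mathrm I_k)$ applies.

For $\sigma<1$ it suffices to show

$$\chi(\sigma y)(1-y)^2\le\Bigl(1-\frac\sigma2\Bigr)\varphi(y)+\frac\sigma2\chi(2y).$$

For $y\le1$, the left side is at most $2\sigma y(1-y)=\frac\sigma2\chi(2y)$. For $1\le y\le2/\sigma$, it is at most $(y-1)^2\le(1-\frac\sigma2)y(y-1)$, and (6) applies. For larger $y$ it vanishes. ■

**Lemma 3.3:** *Statement $(\mathrm{II}_{k+1})$ holds.*

**Proof:** Put $u=h_{k+1}\lambda$, $z=u-c$ and $r=h_{k+1}/h_k$. We must show $\langle\varphi(u)(1-y)^2\rangle\le1$. We use

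$$u(u-\sqrt2)=z^2-\tfrac12,\qquad\varphi(u)(1-y)^2=y^2w(u)^2(u-r)^2 .$$

By (5), both $u^3(u-\sqrt2)$ and $y^2u(u-\sqrt2)$ have nonpositive brackets. Also,

$$|u-r'|\le u-r_0\qquad\text{for }u\ge c\text{ and }r_0\le r'\le1. \tag{9}$$

*Case 1: $r\ge1$.* Here $y=\xi u$ for a constant $\xi\in[0,1]$. The bracket is convex in $\xi$, so it suffices to treat $\xi=0$ and $\xi=1$.

For $z\ge0$ we have $w(u)^2=z^2/(z+\frac12)^2\le z/2$. Hence $w(u)^2\le\frac14+\frac12z^2$ for all $u$, which means

$$\varphi(u)\le\tfrac12u^2+\tfrac12u^3(u-\sqrt2).$$

By (9),

$$\varphi(u)(1-u)^2\le u^2z^2=\tfrac12u^2+u^3(u-\sqrt2).$$

In both cases (8) gives the bound.

*Case 2: $r_0\le r<1$.* By (9),

$$\varphi(u)(1-y)^2\le y^2z^2=\tfrac12y^2+y^2u(u-\sqrt2),$$

and $(\mathrm{III}_k)$ gives the bound.

*Case 3: $r<r_0$.* Put $e=r_0-r$, so that $0<3e<1$. It suffices to prove

$$\varphi(u)(1-y)^2\le3e\,\varphi(y)+(1-3e)\frac{y^2}2+(1+e)\,y^2u(u-\sqrt2).$$

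Divide by $y^2$ and use $w(y)^2\ge(1-r/u)_+$, which follows from (6). It remains to show

$$w(u)^2(u-r)^2\le z^2+e\bigl(z^2+1-3\min\{1,r/u\}\bigr). \tag{10}$$

We shall use $c-3r\ge3e$, which holds because $c>3r_0$.

Suppose $u\le c$, so that the left side of (10) vanishes. The inequality is clear if $u\ge3r$. Otherwise put $\xi=\min\{1,(3r-u)/(2r)\}$. Then

$$3\min\{1,r/u\}-1\le2\xi,\qquad c-u\ge e+\xi/2.$$

For $u\le r$, the second inequality follows from $c-r=e+\frac12$. On $[r,3r]$ it is affine in $u$ and holds at both endpoints. Thus $z^2\ge2e\xi$, and (10) follows.

Suppose $u>c$. Then $w(u)(u-r)=z+e\,w(u)$ and $1-3r/u\ge(z+3e)/u$. So (10) follows from

$$\frac{z^2(3-2z)}{2z+1}+e\le\frac{z+3e}u .$$

If $z\ge3/2$, the left side is at most $e<\frac12<z/u$. If $z<3/2$, then $z(3-2z)\le\frac98$ and $\frac98u\le2z+1$, so the first term is at most $z/u$. In this case $u<3$, so also $e\le3e/u$. ■

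**Lemma 3.4:** *Statement $(\mathrm{III}_{k+1})$ holds.*

**Proof:** By (4), it suffices to prove $Y:=E_{k+1}/\rho_k^2\le1$. We have

$$E_{k+1}-E_k=h_k(h_k\rho_k-2)\|g_k\|^2.$$

If $h_k\rho_k\le2$, the claim therefore follows from (8).

Otherwise put $q=1/(h_k\rho_k)<\frac12$. The definition of $\rho_k$ gives

$$J:=q\langle y^3\rangle=q^2\langle y^4\rangle,\qquad Y=\langle q^2y^2(1-y)^2\rangle=q^2\langle y^2\rangle+(1-2q)J. \tag{11}$$

*Case 1: $q\ge1/5$.* By (7), $y^3\le y^2\sqrt{\varphi(y)}+cy^2$. The Cauchy–Schwarz inequality, $(\mathrm{II}_k)$ and $(\mathrm{III}_k)$ then give

$$J\le\sqrt J+\sqrt2\,q.$$

Suppose $Y>1$. By (11) and $(\mathrm{III}_k)$,

$$J-1>\frac{2q(1-q)}{1-2q}\ge\frac83q,$$

and in particular $\sqrt J>6/5$. Hence

$$J-\sqrt J=(J-1)\frac{\sqrt J}{\sqrt J+1}>\frac{16}{11}q>\sqrt2\,q,$$

a contradiction.

*Case 2: $q<1/5$.* By (11), $Y=\langle S\rangle$, where

$$S=q^2y^2(1-y)^2+(1-q)(2-q)\,qy^3(1-qy).$$

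It suffices to show

$$S\le(1-q)\varphi(y)+q\chi(y). \tag{12}$$

For $y\le1$, the first term of $S$ is at most $qy(1-y)$. By (7), the second is at most $(1-q)\varphi(y)+qy$. Adding these gives (12).

For $y\ge1$, use the identity

$$S=(1-q)y(y-1)+y(1-qy)^2\bigl[q(2-q)-(1-3q+q^2)(y-1)\bigr].$$

Since $1-3q+q^2\ge q(2-q)$, the square bracket is at most $q(2-q)(2-y)$. For $y\ge2$, inequality (12) now follows from (6).

For $1\le y\le2$, the last term of the identity is at most $q(2-q)(1-q)^2\chi(y)$. Using $1/(1-q)\ge1+q+q^2$, we get

$$q\bigl[(2-q)(1-q)^2-1\bigr]\le(1-q)\,q(1-4q)\le\frac{1-q}{16}.$$

Since $\chi\le1$, this gives

$$S\le(1-q)\bigl[y(y-1)+\tfrac1{16}\bigr]+q\chi(y).$$

On $[1,2]$, identity (6) gives $\varphi(y)-y(y-1)\ge\frac32r_0^2>\frac1{16}$. This proves (12). ■

**Theorem 3.1:** *If $1\le\theta\le\sqrt2$, every $\theta$-admissible run satisfies*

$$E_k\le\theta^2(\lambda_n/\lambda_1)^2E_0\qquad(k\ge0).$$

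**Proof:** Scale $x_0-x^*$ so that $\theta^2E_0=\lambda_1^2$; this does not affect admissibility. Then

$$\langle1\rangle_0\le E_0/\lambda_1^2\le1,\qquad\langle(h_0\lambda)^2\rangle_0=h_0^2E_0\le1.$$

Since $\chi\le1$ and $\varphi(y)\le y^2$, all three statements hold at $k=0$. Lemmas 3.2–3.4 propagate them to every $k$, and (8) gives $E_k\le\lambda_n^2$. ■

### 3.3. Enlargement up to 2

**Lemma 3.5:** *For $u,s\ge0$,*

$$\Delta:=(6s^2-6s+2)u^4(u-1)-(u^2-1)(1-2su)^2+s(su-1)^2\ge0.$$

**Proof:** Put $v=u-1$ and $\tau=s-1$. Expansion gives the two identities

$$\Delta=s(su-u^2+u-1)^2+v^2\bigl[2(3u+1)(su)^2-(6u^2+7u+2)su+2u^3+2u^2+2u+1\bigr], \tag{13}$$

$$\Delta=s\tau(u^2\tau-v^2)+v^2\Bigl[\frac{u+1}2\bigl(2v+(3u-1)\tau\bigr)^2+\frac{3u^3+u^2+u+1}2\,\tau^2\Bigr]. \tag{14}$$

Let $u\le4/5$. The square bracket in (13) is a quadratic in $su$ with discriminant

$$1-(1-u)(5+17u+8u^2-12u^3)\le1-5(1-u)\le0.$$

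Hence $\Delta\ge0$.

Let $u>4/5$. The first term of (14) is nonnegative unless $0<\tau<v^2/u^2$. In that case it is at least $-v^2(\tau+\tau^2)$, and $\tau\le\frac{25}{16}v^2$. The second summand in the square bracket is at least $\tau^2$, so it remains to show that the first is at least $\tau$.

We have $|2v+(3u-1)\tau|\ge\frac{11}8|v|$. This is clear for $v\ge0$, and for $-\frac15<v<0$ it follows from $(3u-1)\tau\le\frac58|v|$. The first summand is thus at least $\frac9{10}\cdot\frac{121}{64}v^2\ge\frac{25}{16}v^2\ge\tau$. ■

**Theorem 3.2:** *Every $2$-admissible run satisfies*

$$E_k\le(\lambda_n/\lambda_1)^4E_0\qquad(k\ge0).$$

**Proof:** Let

$$\psi(y)=1-y+\frac{y^3}4=(1-y)^2+\frac y4(y-2)^2,\qquad V_k=\langle\lambda^{-2}\psi(h_k\lambda)\rangle_k.$$

Put $u=h_{k+1}\lambda/2$ and $s=h_k/h_{k+1}$. By Lemma 3.5,

$$\begin{aligned}
\psi(2u)(1-2su)^2-\psi(2su)&=2u\bigl[(u^2-1)(1-2su)^2-s(su-1)^2\bigr]\\
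&\le2(6s^2-6s+2)\,u^5(u-1).
\end{aligned}$$

The coefficient $6s^2-6s+2$ is positive, and $\langle\lambda^{-2}u^5(u-1)\rangle_k\le0$ by (5). Hence $V_{k+1}\le V_k$.

For $a=\lambda/\lambda_1\ge1$ we have $\psi(2a)=a^4-(a-1)^3(a+1)\le a^4$. Since $\psi$ is convex on $[0,\infty)$, $\psi(0)=1$ and $h_0\lambda\le2a$, it follows that $\psi(h_0\lambda)\le a^4$. Thus $V_0\le\lambda_1^{-4}E_0$. Finally, $\psi(y)\ge(1-y)^2$ gives $E_{k+1}\le\lambda_n^4V_k$. ■

### 3.4. Linear convergence

The BB recurrence is known to be invariant, up to scaling, under a shift of the spectrum. A version of this invariance turns the preceding bounds into decay estimates.

**Corollary 3.1:** *Let $\kappa=\lambda_n/\lambda_1$ and $H_k=\lambda_1\sum_{j<k}h_j$. Every $\theta$-admissible run satisfies*

$$\|g_k\|\le3\kappa^{3/2}e^{-(1-\theta/\sqrt2)H_k}\|g_0\|\qquad\text{if }1\le\theta<\sqrt2,$$

$$\|g_k\|\le6\kappa^{5/2}e^{-(1-\theta/2)H_k}\|g_0\|\qquad\text{if }1\le\theta<2.$$

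*If $\theta=1$ and all $h_j\ge1/\lambda_n$, as for the BB methods with $1/\lambda_n\le h_0\le1/\lambda_1$, then*

$$\|g_k\|\le\max\{\kappa,k\}^{3/2}\,e^{1-k/\kappa}\,\|g_0\|.$$

**Proof:** Let $0\le\eta<1/\theta$ and $\nu=\eta\lambda_1$. Since $h_k\le\theta/\lambda_1$, we may define

$$\tilde A=A-\nu I,\qquad\tilde h_k=\frac{h_k}{1-\nu h_k},\qquad\tilde g_k=g_k\prod_{j<k}(1-\nu h_j)^{-1}.$$

Then $\tilde g_{k+1}=(I-\tilde h_k\tilde A)\tilde g_k$. With the convention $\rho_{-1}=\lambda_1$,

$$\tilde h_k(\rho_{k-1}-\nu)=1+\frac{h_k\rho_{k-1}-1}{1-\nu h_k}\le\tilde\theta:=1+\frac{\theta-1}{1-\theta\eta}.$$

The shifted run is therefore $\tilde\theta$-admissible, with condition number $\tilde\kappa\le\kappa/(1-\eta)$. Passing from the energy norm to the gradient norm costs a factor $\sqrt{\tilde\kappa}$, so

$$\|g_k\|\le\sqrt{\tilde\kappa}\;G_{\tilde\theta}(\tilde\kappa)\,e^{-\eta H_k}\|g_0\|.$$

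For $\Theta\in\{\sqrt2,2\}$ and $\theta<\Theta$, take $\eta=1-\theta/\Theta$. Then $\tilde\theta\le\Theta$ and $\tilde\kappa\le\Theta\kappa$, and Theorems 3.1 and 3.2 give the first two estimates.

For $\theta=1$ we have $\tilde\theta=1$ for every $\eta<1$. Taking $\eta=(1-\kappa/k)_+$ for $k\ge1$ and using $H_k\ge k/\kappa$ gives the third. ■

Thus SM and MSM, and HSM and HMSM with any fixed $\alpha\in(0,1)$, converge on every problem (1) as soon as $\sum h_k=\infty$. If the multipliers are bounded below by a fixed positive number, they reduce the gradient by a factor $\varepsilon$ within $O(\kappa\log(\kappa/\varepsilon))$ iterations from an admissible start. The implied constant depends only on that lower bound and on $\alpha$.

## 4. Extremal examples

**Example 4.1 (Dimension at most two):** Let $A=\operatorname{diag}(1,\kappa)$.

If $g_0=(0,1)^T$ and $h_0=\theta$, then $\sqrt{E_1/E_0}=\theta\kappa-1$. With Theorem 3.1, this proves Theorem 2.1(a). Part (d) follows by taking $A=I$ and $h_k\equiv\theta>2$.

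The order $\kappa$ does not depend on a bad first step. Take $g_0=(1,\kappa^{-1/2})^T$ and $h_0=h_1=\theta/\rho_0$. As $\kappa\to\infty$,

$$\sqrt{E_2/E_0}\sim\theta^2\kappa/4,\qquad\|g_2\|/\|g_0\|\sim\theta^2\kappa^{3/2}/4.$$

So the power $3/2$ in Corollary 3.1 cannot be lowered.

The classical zigzag shows that the factor $\kappa$ in the iteration count is also needed. Let $\theta<2$ and $\kappa\ge\theta/(2-\theta)$. Choose $g_0$ with $\rho_0=\theta(\kappa+1)/2$, and take $h_0=\theta/\rho_0$ and $\theta_k\equiv\theta$. Every step then multiplies $\|g_k\|$ by $(\kappa-1)/(\kappa+1)$.

**Example 4.2 (A cascade for $\theta>\sqrt2$):** We construct a run in which every two steps move the error to an eigenvalue $R$ times larger and multiply $E_k$ by about $(\theta^4/4)R^2$.

Fix $\theta\in(\sqrt2,2]$ and choose $\varepsilon\in(0,\frac1{10})$ with

$$\Gamma:=\tfrac14\theta^4(1-2\varepsilon)^4>1.$$

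Let $R$ be large in terms of $\theta$ and $\varepsilon$, and let $N\ge1$. All $O(\cdot)$ constants below are absolute.

Take the eigenvalues $R^i$, $0\le i\le N$, and index the coordinates by $i$. It is convenient to start time at $-1$, with $h_{-1}=R^{-N-1}$. Define reference steps

$$\bar h_0=\frac\theta2,\qquad\bar h_{2j}=\frac\theta{R^j}\quad(1\le j<N),\qquad\bar h_{2j+1}=\frac\theta{2R^j}\quad(0\le j<N).$$

Let $\mathcal B$ be the box of vectors $h=(h_0,\dots,h_{2N-1})$ with $|h_k/\bar h_k-1|\le\varepsilon$.

*Choice of the initial gradient.* For $h\in\mathcal B$, let $p_i^{k+1}=(1-h_kR^i)^2p_i^k$ for $k\ge-1$, and impose

$$p_0^0=1,\qquad p_{j+1}^{2j}=p_j^{2j}/R\qquad(0\le j<N). \tag{15}$$

We have $h_kR^i>1$ for $0\le k<2i$. Hence (15) determines positive initial weights one after another, and they depend continuously on $h$.

Put $P_j=p_j^{2j}$. For large $R$,

$$P_{j+1}=R^{-1}(h_{2j}R^{j+1}-1)^2(h_{2j+1}R^{j+1}-1)^2P_j\ge\Gamma R^3P_j\qquad(j\ge1), \tag{16}$$

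and likewise $P_1\ge\Gamma R^3/4$.

*The remaining coordinates.* Step $2i$ multiplies $p_i$ by at most $1.2^2$, and later steps do not increase it. Hence

$$p_i^k\le2P_i\qquad(k\ge2i). \tag{17}$$

Each step $k$ with $0\le k<2i$ multiplies $p_{i+1}/p_i$ by at least $R^2$. By (15),

$$p_{i+1}^k/p_i^k\le R^{-3}\qquad(0\le k<2i). \tag{18}$$

*The Rayleigh quotients.* At time $2j$, coordinates $j$ and $j+1$ have weights $P_j$ and $P_j/R$. By (16)–(18), the other coordinates change the numerator and denominator of $\rho_{2j}$ by a relative amount $O(R^{-2})$.

At time $2j+1$, coordinate $j+1$ has weight at least $RP_j/4$. The lower coordinates have total weight $O(P_j)$, and (18) controls the higher ones. Finally, $p_i^{-1}=(1+O(R^{-1}))p_i^0$ for all $i$. Therefore

$$\rho_{-1}=2\bigl(1+O(R^{-1})\bigr),\quad\rho_{2j}=2R^j\bigl(1+O(R^{-1})\bigr),\quad\rho_{2j+1}=R^{j+1}\bigl(1+O(R^{-1})\bigr).$$

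For large $R$, independently of $N$, the continuous map $h\mapsto(\theta/\rho_{k-1})_{k=0}^{2N-1}$ thus sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. That fixed point is an admissible run with constant multiplier $\theta$.

*The amplification.* For this run, $E_{-1}\le2$ and $E_{2N}\ge P_NR^{-N}\ge\frac14\Gamma^NR^{2N}$. With $\kappa=R^N$ we obtain

$$\frac{E_{2N}}{E_{-1}}\ge\frac18\,\kappa^{2+2\delta},\qquad\delta=\frac{\log\Gamma}{2\log R}>0.$$

Since $G_\theta$ is nondecreasing in $\kappa$, Theorem 2.1(b) follows.

To obtain the run described in Remark 2.1, multiply $A$ by $R^{-N-1}/\theta$ and rescale the steps accordingly. The first step becomes $\theta$, which corresponds to the initialization $\gamma=1$ of [6]. All eigenvalues are now below $1$. Armijo backtracking along $-g_k$, with any parameter in $(0,\frac12)$, therefore accepts $t_k=1$ at every step. For $\theta<2$ this is a run of both HSM and HMSM with $\alpha=\theta-1$.

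**Example 4.3 (A travelling wave for $\theta$ near $2$):** Fix $a\in[1,2)$ and a small $\varepsilon>0$. Let $R>1$ be close to $1$. Define $\omega_j=0$ for $j<0$, $\omega_0=1$, and

$$(R^j-1)^2\omega_j=R^{2a+1}\omega_{j-1}\qquad(j\ge1). \tag{19}$$

First take infinitely many eigenvalues $R^j$, $j\ge0$, with $p_j^0=\omega_j$ and $h_k=R^{-k}$. By (19),

$$p_j^k=R^{(2a+1)k}\omega_{j-k}. \tag{20}$$

The moments $m_l=\sum_j\omega_jR^{jl}$ are finite and satisfy

$$m_{l+2}=2m_{l+1}+(R^{2a+1+l}-1)m_l.$$

Taking $l=-2$ gives $m_0\ge2m_{-1}$. Taking $l=-1$ then gives $m_1/m_0\le(R^{2a}+3)/2$. Hence

$$h_{k+1}\rho_k=\frac{m_1}{Rm_0}\le\frac{R^{2a}+3}{2R}=2-(2-a)(R-1)+O\bigl((R-1)^2\bigr). \tag{21}$$

*Concentration.* For $R$ near $1$, the ratio $\omega_j/\omega_{j-1}$ is at least $1+\varepsilon/2$ when $R^j\le2-\varepsilon/2$. It is at most $1-\varepsilon/2$ when $R^j\ge2+\varepsilon/2$. Consequently, the indices with $R^j\notin[2-\varepsilon,2+\varepsilon]$ carry a share $\eta$ of $m_0$ that is exponentially small in $1/(R-1)$. Their share of $m_{-1}$ also tends to zero as $R\to1$.

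*Truncation.* Keep only the eigenvalues in $[2-\varepsilon,(2-\varepsilon)\kappa]$, and use the same steps. By (20), deleting the lower eigenvalues multiplies each $\rho_k$ by at most $1/(1-\eta)$. Deleting the upper ones cannot increase $\rho_k$. The smallest remaining eigenvalue is below $(2-\varepsilon)R$.

By (21), for $R$ sufficiently near $1$ the truncated run is $\theta$-admissible with

$$\theta=\max\Bigl\{2-\frac\varepsilon2,\ \frac{R^{2a}+3}{2R(1-\eta)}\Bigr\}<2.$$

This choice of $R$ and $\theta$ does not depend on $\kappa$.

*The amplification.* Let $N=\lfloor\log_R(\kappa(2-\varepsilon)/(2+\varepsilon))\rfloor$, and suppose $N\ge0$. The retained indices include all $N+j$ with $R^j\in[2-\varepsilon,2+\varepsilon]$. For $R$ near $1$, (20) therefore gives

$$E_N\ge(1-\varepsilon)^2R^{2aN}m_{-1},\qquad E_0\le m_{-1}.$$

It follows that

$$G_\theta(\kappa)\ge(1-\varepsilon)\Bigl(\frac{2-\varepsilon}{(2+\varepsilon)R}\Bigr)^a\kappa^a .$$

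If $N<0$, this bound is trivial because $G_\theta\ge1$. The coefficient of $\kappa^a$ can be made arbitrarily close to $1$, which proves the second assertion of Theorem 2.1(c). Letting $a\uparrow2$ and applying Theorem 3.2 gives $G_2(\kappa)=\kappa^2$. This completes the proof of Theorem 2.1. ■

## 5. Conclusion

On quadratics, the restriction $\lambda_n<2\lambda_1$ in [6] can be removed at the price of a prefactor that is polynomial in $\kappa$ and independent of the dimension. Table 1 shows how the worst amplification depends on the enlargement of the step.

**Table 1.** Worst amplification of the energy-norm error over the class (4).

| Largest multiplier | Methods contained in the class | $G_\theta(\kappa)$ |
|---|---|---|
| $\theta=1$ | BB, SM, MSM | between $\kappa-1$ and $\kappa$ |
| $1<\theta\le\sqrt2$ | HSM, HMSM with $\alpha\le\sqrt2-1$ | between $\theta\kappa-1$ and $\theta\kappa$ |
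| $\sqrt2<\theta<2$ | HSM, HMSM with $\alpha=\theta-1$ | between $C\kappa^{1+\delta}$ and $\kappa^2$ |
| $\theta=2$ | limiting case $\alpha=1$ | exactly $\kappa^2$ |
| $\theta>2$ | – | infinite |

The modification $t_k\mapsto t_k+t_k^2-t_k^3$ never leaves the first row. The value $\alpha=0.1$ used in the experiments of [6] belongs to the second.

We have not determined the exact exponent for $\sqrt2<\theta<2$. We have shown that it exceeds $1$ throughout this interval and tends to $2$ at its right end. Whether a similar threshold exists for nonquadratic objectives is also open.
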